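\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=30mm]{geometry}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\M{\mathscr{M}}
\def\ME{\mathscr{M}_{\mathrm E}}
\def\A{\mathscr{A}}
\def\F{\mathscr{F}}
\def\U{\mathscr{U}}
\def\W{\mathscr{W}}
\def\1{\mathbf{1}}
\def\2{\mathbf{2}}
\def\eps{\varepsilon}
\def\Ic{I^{\mathrm c}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\mult}{mult}
\def\id{\mathrm{id}}

\begin{document}

\title{\Large Slices of Planar Self-Similar Fractals\\ and the Collapse of Structural Information}
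\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ishikawa measures the structural information of a figure by the size of the smallest diagram of structure maps that represents it. For the Euclidean plane, the proposed maps are length, subtraction, scalar multiplication, and all constants. We show that no enlargement of this set of maps gives finite information to the Sierpinski triangle and unbounded information to finite sets of points. More generally, let $E$ be a planar self-similar set that satisfies the open set condition and has smaller Hausdorff dimension than its affine hull. Relative to any enlargement, every $F_\sigma$ subset of the plane has at most the information of $E$ plus a constant depending only on $E$.

The cause is geometric. We prove that every nonempty compact subset of $\R^n$ is an affine image of an affine slice of $E^k$, with $k\le c_En$. For the Sierpinski triangle and $n=2$, the power $k=204$ suffices. Fornasiero, Hieronymi, and Walsberg obtained all compact sets from a wider class of fractals by operations that include complements. We show by an example that complements cannot be avoided in that wider class.
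\end{abstract}

\section{Introduction}

Is the Sierpinski triangle simple? It is determined by three points and a one-line rule, so one expects a measure of information to place it near the circle and far below a large cloud of random points.

Ishikawa \cite{Ish} proposed a measure meant to make such comparisons without encoding figures by strings. One fixes a set $\M$ of \emph{structure maps} that characterize the ambient space. The structural information $I(A\,|\,\M)$ is the size of the smallest diagram, built from these maps by images, preimages, unions, and intersections, that determines $A$. A variant $\Ic$ also allows complements. An infinite set is then called a \emph{pattern} if its information is finite, and a finite set if its information is much smaller than its cardinality. Our goal is to find how far this measure can be extended in the plane before it ceases to tell figures apart.

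\subsection{A Few More Maps Will Do?}

For the Euclidean plane $X$, with its space $V$ of translations, the set suggested in \cite[\S5.2]{Ish} is
\[
\ME=\{\len,\sub,\mult\}\cup X\cup V\cup\R .
\]
Here $\len(v)$ is the length of a vector, $\sub(x,y)=x-y$ is the difference of two points, and $\mult(v,a)=av$. Every point, vector, and real number is available as a constant of size one. This is deliberate: the digits of a coordinate are the information that the measure is designed to ignore.

The Sierpinski triangle is among the examples of finite information in \cite{Ish}. Its construction there uses the topological closure, which is obtained through complements. We will see that its information $I$ relative to $\ME$ is infinite. This looks like a small defect, since the list $\ME$ is only tentative. One could add some maps, or pass to $\Ic$.

\subsection{Desiderata}

At the least, we would want the repaired measure to have the following properties:
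\begin{enumerate}[I.]
\item Euclidean: the structure maps include $\ME$.
\item Expressive: the Sierpinski triangle has finite information.
\item Sensitive to noise: the information of finite subsets of the plane is unbounded.
\end{enumerate}
We prove that the three are incompatible, for both $I$ and $\Ic$. No assumption is made on the added maps.

\subsection{Related Work}

The closest work is in model theory. Fornasiero, Hieronymi, and Walsberg \cite[Theorem A]{FHW}, building on Hieronymi and Tychonievich \cite{HT}, proved the following. If the Hausdorff dimension of a nonempty closed set $E$ exceeds its topological dimension, then every compact subset of every $\R^n$ is first-order definable in the ordered real vector space expanded by $E$. See \cite{HM,HW} for related theorems. For such $E$, our collapse of $\Ic$ can also be deduced from their result. The collapse of $I$ cannot, because first-order definitions use negation.

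For planar self-similar fractals with the open set condition, we remove negation, disjunction, and order from their theorem. What remains is one system of linear equations with $O(n)$ unknowns in $E$. We also show that negation cannot be removed under their hypothesis alone.

Descriptions with free real constants were studied by Monta\~na and Pardo \cite{MP} and by Ziegler and Koolen \cite{ZK}, who relate the complexity of a real vector to its transcendence degree. The lower bounds in \ref{sec:finite} adapt the argument used there. Unique solutions of set equations over the integers were studied by Je\.z and Okhotin \cite{JO}.

Our construction borrows three ideas. Splitting a point into two summands that are very well approximated at alternating scales is Erd\H os's way of writing a real number as a sum of two Liouville numbers \cite{Erd}. Controlling digit sequences by masks and shifts comes from Jones and Matijasevi\v c \cite{JM}. Storing infinitely many instructions in a real parameter by nested choices appears in \cite{HT}.

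\subsection{Overview of the Results}

In this paper, a \emph{self-similar fractal} is a self-similar subset of the plane that satisfies the open set condition and has smaller Hausdorff dimension than its affine hull. The last condition holds whenever the dimension is not an integer. Unequal ratios, rotations, and reflections are allowed. The middle-thirds Cantor set, the Koch curve, and the Sierpinski triangle and carpet are examples. For any such $E$ we prove:
\begin{enumerate}[i)]
\item Every nonempty compact subset of $\R^n$ is an affine image of the intersection of $E^k$ with an affine subspace, where $k\le c_En$ (Theorem~\ref{thm:fractal}). The linear order in $n$ is optimal.
\item For every $\M\supset\ME$ and every $F_\sigma$ set $A\subset X$,
\[
I(A\,|\,\M)\le I(E\,|\,\M)+c'_E,
\]
and likewise for $\Ic$ (Theorem~\ref{thm:collapse}).
\item If $\M\supset\ME$ consists of continuous maps between Euclidean spaces, only $F_\sigma$ sets have finite $I$ (Theorem~\ref{thm:finite}). For such $\M$, therefore, either $E$ is not a pattern, or it has the largest information of all patterns, up to an additive constant.
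\end{enumerate}

The next section fixes the definitions. In section~\ref{sec:cantor}, we obtain all compact sets from a two-digit Cantor set. In section~\ref{sec:fractal}, we extract such a Cantor set from any self-similar fractal. In section~\ref{sec:info}, we apply this to structural information, and in section~\ref{sec:end} we discuss what is left open.

\section{Diagrams and Slices}

\subsection{Definitions}

We first recall the measure of \cite{Ish}. Let $\1=\{0\}$. A constant $x\in S$ is identified with a map $\1\to S$.

\begin{defn}
Let $\M$ be a set of maps. A \emph{term} is built from members of $\M$, identities, projections $\pi_i$, and the maps $\omega:S\to\1$, by compositions $g\circ f$ and products $f_1\times\cdots\times f_n:x\mapsto(f_1(x),\dots,f_n(x))$. Its size counts one for each basic map, composition, and product. The size of a map is that of its smallest term.
\end{defn}

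\begin{defn}
A \emph{diagram generated by} $\M$ is a finite directed multigraph whose nodes are sets, one of them a distinguished copy of $\1$. Each node is marked as a union or an intersection node. Each arrow from $S$ to $S'$ carries a map $\2^S\to\2^{S'}$, which is the image map $f$ or the preimage map $f^{-1}$ of a term $f$. The size of the diagram is the sum of the sizes of these maps $f$.

A \emph{cross section} $s$ assigns a subset $s(S)\subset S$ to each node, with $s(\1)=\1$. At a node with incoming arrows, $s(S)$ must be the union or the intersection, as marked, of the sets that those arrows deliver. The diagram \emph{represents} $A$ at the node $S$ if it has a cross section and all its cross sections satisfy $s(S)=A$.

The least size of a diagram representing $A$ is $I(A\,|\,\M)$; it is $\infty$ if there is none. If arrows may also carry the complement map, with size one, we obtain $\Ic(A\,|\,\M)$.
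\end{defn}

We have required a cross section to exist, since otherwise an inconsistent diagram would represent every set.

\begin{defn}
For $E\subset\R^d$ and $A\subset\R^n$, the \emph{rank} $\rk(A\,|\,E)$ is the least $k$ such that
\[
A=\{x\mid (x,z)\in L\text{ for some }z\in E^k\}
\]
for an affine subspace $L\subset\R^n\times\R^{dk}$.
\end{defn}

If $A$ is nonempty and bounded, then $L$ contains no two points with the same $z$. Thus $x$ is an affine function of $z$ on $L$, and $A$ is an affine image of an affine slice of $E^k$.

Suppose a set is defined by linear equations and conditions $y_i\in A_i$, possibly with auxiliary unknowns. Projections of affine subspaces are affine, so its rank is at most $\sum_i\rk(A_i\,|\,E)$. In particular,
\begin{equation}\label{eq:chain}
\rk(A\,|\,E)\le\rk(A\,|\,C)\,\rk(C\,|\,E).
\end{equation}

\begin{defn}
A nonempty compact $E\subset\R^2$ is a \emph{self-similar fractal} if
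\begin{enumerate}[a)]
\item $E=\bigcup_if_i(E)$ for finitely many contracting similarities $f_i$;
\item there is a nonempty bounded open set $U$ such that the $f_i(U)$ are disjoint subsets of $U$ (the open set condition);
\item the Hausdorff dimension of $E$ is less than the dimension of its affine hull.
\end{enumerate}
\end{defn}

Under a) and b), the box and Hausdorff dimensions of $E$ agree \cite[Theorem 9.3]{Fal}, and $U$ can be chosen to meet $E$ \cite{Sch}.

\subsection{Notations}

\begin{enumerate}[i)]
\item We fix an origin $o\in X$ and an orthonormal basis $e_1,e_2$ of $V$, and use them to regard subsets of $X$ as subsets of $\R^2=\C$.
\item $F^\delta$ is the closed $\delta$-neighborhood of a finite set $F$.
\item $\N=\{0,1,\dots\}$. In section~\ref{sec:cantor}, $[a,b)$ is an interval of integers. For $S\subset\N$, we write $S_i=1$ if $i\in S$ and $S_i=0$ otherwise.
\item $\triangle$ is the Sierpinski triangle, the set of sums $\sum_{i\ge1}2^{-i}d_i$ with $d_i\in\{(0,0),(1,0),(0,1)\}$.
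\end{enumerate}

\section{Slices of Cantor Sets}\label{sec:cantor}

Fix $\lambda\in\C$ with $0<|\lambda|<1/3$, and let $N=\lceil1/|\lambda|\rceil$. Define
\[
[S]=\sum_{i\in S}\lambda^i\quad(S\subset\N),\qquad C=C_\lambda=\{[S]\mid S\subset\N\}.
\]

\subsection{Examples}\label{sec:examples}

The number $2/3$ has the unique binary expansion $0.1010\cdots$. Hence $(x,2/3)\in\triangle$ if and only if $4x\in C_{1/4}$, and
\begin{equation}\label{eq:sierp}
\rk(C_{1/4}\,|\,\triangle)=1.
\end{equation}

Since $|\lambda|<1/3$, a power series with coefficients in $\{-2,\dots,2\}$ vanishes at $\lambda$ only if all its coefficients vanish. So we may compare coefficients in short linear equations. For instance,
\begin{equation}\label{eq:mask}
[S]-[T]\in C\iff T\subset S,\qquad [S]+[T]\in C\iff S\cap T=\emptyset .
\end{equation}

Long sums, in contrast, fill open sets. Let $\Delta$ be the set of Gaussian integers whose real and imaginary parts lie in $[-N,N]$. An \emph{expansion} of $y\in\C^q$ is a sequence of digits $d_i\in\Delta^q$ with $y=\sum_{i\ge0}d_i\lambda^i$. Let $P(S)\subset\C^q$ be the set of points with an expansion that vanishes outside $S$.

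Every $y\in\C$ with $|y|\le N$ has an expansion: take a nearest Gaussian integer $d_0$, note that $|(y-d_0)/\lambda|\le N$, and repeat. Thus $P([b,\infty))$ is a neighborhood of $0$. Its diameter tends to $0$ as $b\to\infty$. Also, $y\in P(S)$ if and only if each coordinate of $y$ has the form
\begin{equation}\label{eq:long}
\sum_{j=1}^{4N}(\sqrt{-1})^{\,j}\,[T^j],\qquad T^1,\dots,T^{4N}\subset S .
\end{equation}

\subsection{Representing Compact Sets}

We can construct directly only those sets that are extremely close to finite sets at many scales. How close they must be is learned only during the construction. It is convenient to express this as a game of Banach--Mazur type.

\begin{defn}
The \emph{thinning game} in $\C^m$ has rounds $t=1,2,\dots$. In round $t$, the first player names a nonempty finite set $F_t\subset\C^m$ and $\eps_t>0$, and the second player replies with $\delta_t>0$. The first player must obey $F_{t+1}\subset F_t^{\delta_t}$. The second player wins if there is a set $Y$ with
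\[
\bigcap_tF_t^{\delta_t}\subset Y\subset\bigcap_tF_t^{\eps_t},\qquad \rk(Y\,|\,C)\le8N(m+1)+6.
\]
\end{defn}

\begin{thm}\label{thm:cantor}
Let $0<|\lambda|<1/3$. Every nonempty compact $K\subset\C^n$ satisfies
\[
\rk(K\,|\,C_\lambda)\le16N(n+2)+12.
\]
\end{thm}

\begin{proof}
In Lemma~\ref{lem:game}, we show that the second player has a winning strategy. We play two games in $\C^{n+1}$ against this strategy, numbered $0$ and $1$. At stage $t=1,2,\dots$, we play one round of game $t\bmod2$. We index the moves by stages.

For a triple $p=(u_0,u_1,w)\in\C^n\times\C^n\times\C$, put
\[
\sigma(p)=u_0+u_1,\qquad \varpi_j(p)=(u_j,w),
\]
and call $w$ the \emph{label} of $p$. We construct finite sets $Q_t$ of triples with distinct labels and $\sigma(Q_t)\subset K$. We also choose numbers $\rho_t>0$, beginning with $\rho_0=1$. Once $\rho_{t-1}$ is known, $K_t$ denotes a finite $\rho_{t-1}$-dense subset of $K$. Let $Q_1$ consist of one triple $(x,0,w)$ for each $x\in K_1$, with distinct labels.

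At stage $t$, let $j=t\bmod2$. Choose $\eps_t\le1/t$, no larger than the earlier $\eps$'s, so that the labels in $Q_t$ are more than $3\eps_t$ apart. Play $(\varpi_j(Q_t),\eps_t)$ in game $j$, receive $\delta_t$, and put
\[
\rho_t=\min\{\delta_t/6,\ \eps_t,\ \rho_{t-1}/2\}.
\]
For each $p\in Q_t$ and each $x\in K_{t+1}$ with $|x-\sigma(p)|\le2\rho_{t-1}$, form a \emph{child} of $p$ as follows. Keep $u_j$, add $x-\sigma(p)$ to $u_{1-j}$, and move the label by at most $\rho_t$. Choose the new labels to be all distinct, and let $Q_{t+1}$ be the set of children.

Let $p'$ be any descendant of $p\in Q_t$, with $j=t\bmod2$. Since $u_j$ does not move in the first step,
\begin{equation}\label{eq:drift}
|\varpi_j(p')-\varpi_j(p)|\le\sum_{s\ge t}\rho_s+\sum_{s>t}2\rho_{s-1}\le6\rho_t\le\delta_t,
\end{equation}
where $s$ ranges over the steps from $p$ to $p'$. In particular, our moves are legal. Let $Y_0,Y_1$ be the sets provided by the two games. We claim that
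\begin{equation}\label{eq:K}
K=\{u_0+u_1\mid (u_0,w)\in Y_0\text{ and }(u_1,w)\in Y_1\text{ for some }w\},
\end{equation}
which gives the stated bound.

Let $x\in K$, and choose $x_t\in K_t$ with $|x_t-x|\le\rho_{t-1}$. Since $|x_{t+1}-x_t|\le2\rho_{t-1}$, there are $p_t\in Q_t$ with $\sigma(p_t)=x_t$, each a child of the preceding one. They converge to a triple $p$ with $\sigma(p)=x$. By \eqref{eq:drift}, $\varpi_j(p)\in Y_j$ for $j=0,1$.

Conversely, let $(u_0,w)\in Y_0$ and $(u_1,w)\in Y_1$, and let $t$ be even. There are $p\in Q_t$ and $p'\in Q_{t+1}$ with
\[
|\varpi_0(p)-(u_0,w)|\le\eps_t,\qquad|\varpi_1(p')-(u_1,w)|\le\eps_{t+1}\le\eps_t .
\]
The label of the parent of $p'$ is within $\rho_t+2\eps_t\le3\eps_t$ of the label of $p$. So the parent is $p$, and the two triples have the same component $u_0$. Thus $u_0+u_1$ is within $2\eps_t$ of $\sigma(p')\in K$. Letting $t\to\infty$ proves \eqref{eq:K}.

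The winning strategy is supplied by the next two lemmas.
\end{proof}

A \emph{window system} is a sequence of \emph{windows} $[a_k,b_k)$ with $0\le a_1<b_1<a_2<b_2<\cdots$, divided into finite nonempty \emph{groups} of consecutive windows. The first lemma says that linear equations can express one disjunction for every group.

\begin{lem}\label{lem:window}
Given a window system, let $Z\subset\C^q$ be the set of points with an expansion that vanishes on at least one window in each group. Then $\rk(Z\,|\,C)\le8Nq+6$.
\end{lem}

\begin{proof}
Let $n_t$ be the endpoint $b_k$ of the last window in group $t$, and let $n_0=-1$. Consider the following conditions on $y$ and on sets $A,B,O,R\subset\N$:
\begin{gather}
A\subset\{a_1,a_2,\dots\},\qquad B\subset\{b_1,b_2,\dots\},\qquad y\in P(\N\setminus O),\label{eq:w1}\\
(1-\lambda)[R]=[A]-[\{n_1,n_2,\dots\}],\label{eq:w2}\\
(1-\lambda)[O]=[A]-[B].\label{eq:w3}
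\end{gather}
The four sets use four unknowns in $C$. By \eqref{eq:mask}, the two inclusions use two more. By \eqref{eq:long}, the condition on $y$ involves $4Nq$ sets $T$ disjoint from $O$, each given by the two conditions $[T]\in C$ and $[T]+[O]\in C$. The total is $8Nq+6$. We show that the conditions can be met if and only if $y\in Z$.

If $y\in Z$, choose in each group $t$ a window $[a_{k(t)},b_{k(t)})$ on which its expansion vanishes. Let $A$ and $B$ consist of their left and right endpoints, let $O$ be their union, and let $R=\bigcup_t[a_{k(t)},n_t)$. The equations hold by telescoping.

Conversely, assume the conditions and compare coefficients. No $n_t$ is in $A$, so \eqref{eq:w2} gives $R_{n_t-1}=1$ and $R_{n_t}=0$ for all $t\ge1$. Also $R_{n_0}=0$. Hence $R_i-R_{i-1}=1$ for some $i$ with $n_{t-1}<i<n_t$. This $i$ is in $A$, so $i=a_k$ for a window in group $t$. By \eqref{eq:w3}, $O_{a_k}=1$, and $O_h=O_{h-1}$ for $a_k<h<b_k$. Thus $O$ contains a window from each group, and $y\in Z$.
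\end{proof}

The strategy assigns a window to each point that the first player names. The vanishing of the digits in that window will certify closeness to that point.

\begin{lem}\label{lem:game}
The second player has a winning strategy in the thinning game in $\C^m$.
\end{lem}

\begin{proof}
We build a window system, with one group for each round, and a complex affine map $\ell:\C^m\to\C^{m+1}$. The set $Y$ will be $\ell^{-1}(Z)$, where $Z$ is as in Lemma~\ref{lem:window} with $q=m+1$. This gives the required rank.

We keep an open ball $\U$ of injective affine maps as candidates for $\ell$. To \emph{shrink} $\U$ is to replace it by an open ball whose closure lies in $\U$. At the start of round $t$, the following will hold:
\begin{quote}
$(*)$ For each $z\in F_t$ there is a set $O_z$, the union of one window from each earlier group, such that $\ell(z)\in P(\N\setminus O_z)$ for all $\ell\in\U$.
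\end{quote}
For $t=1$, choose $\U$ so that its members map $F_1$ into the neighborhood $P(\N)$ of $0$.

In round $t$, we treat the points $z\in F_t$ one at a time. Take $\ell_0\in\U$ and an expansion $(d_i)$ of $\ell_0(z)$ that vanishes on $O_z$. Choose $a$ larger than the endpoints of all the windows made so far, and put
\[
g=\sum_{i<a}d_i\lambda^i,\qquad G=P([0,a)).
\]
If $a$ is large enough, the translate $\ell_0+g-\ell_0(z)$ is still in $\U$. Its image is a complex hyperplane through $g$. The set $G$ is finite, so after an arbitrarily small unitary rotation about $g$, the hyperplane meets $G$ only in $g$. We obtain $\ell_1\in\U$ with
\[
\ell_1(z)=g,\qquad \ell_1^{-1}(G)=\{z\}.
\]

For $\ell$ in a small neighborhood of the injective map $\ell_1$, the points $y$ with $\dist(\ell(y),G)\le1$ lie in a fixed compact set. On the part of that set where $|y-z|\ge\eps_t$, the function $\dist(\ell_1(y),G)$ is bounded away from $0$. So we can shrink $\U$ around $\ell_1$ and find $\eta>0$ such that $\dist(\ell(y),G)\le\eta$ implies $|y-z|\le\eps_t$ for all $\ell\in\U$. Choose $b>a$ so that $P([b,\infty))$ lies in the ball of radius $\eta$ about $0$, and add the window $W_z=[a,b)$ to group $t$. Then, for all $\ell\in\U$,
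\begin{equation}\label{eq:sound}
\ell(y)\in P(\N\setminus W_z)\ \Longrightarrow\ |y-z|\le\eps_t .
\end{equation}

On the other hand, $P(\N\setminus(O_z\cup W_z))$ contains $g+P([b,\infty))$, which is a neighborhood of $\ell_1(z)$. So we can shrink $\U$ around $\ell_1$ again and find $\delta_z>0$ such that, for all $\ell\in\U$,
\begin{equation}\label{eq:complete}
|y-z|\le\delta_z\ \Longrightarrow\ \ell(y)\in P(\N\setminus(O_z\cup W_z)).
\end{equation}

Further shrinking preserves $(*)$, \eqref{eq:sound}, and \eqref{eq:complete}. When all points of $F_t$ have been treated, reply with $\delta_t=\min_z\delta_z$. Since $F_{t+1}\subset F_t^{\delta_t}$, \eqref{eq:complete} gives $(*)$ for the next round.

By compactness, some $\ell$ belongs to all the balls $\U$. Let $Y=\ell^{-1}(Z)$. By \eqref{eq:sound}, $Y\subset F_t^{\eps_t}$ for all $t$. Now let $y\in\bigcap_tF_t^{\delta_t}$. For each $t$, consider the expansions of $\ell(y)$ that vanish on some window in each of the first $t$ groups. They form a closed subset of the compact space of digit sequences, and it is nonempty by \eqref{eq:complete}. These sets decrease with $t$, so they have a common member. Hence $y\in Y$.
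\end{proof}

By Theorem~\ref{thm:cantor} with $N=4$ and $n=1$, together with \eqref{eq:chain} and \eqref{eq:sierp}, we have:

\begin{cor}
Every nonempty compact subset of the plane is an affine image of an affine slice of $\triangle^{204}$.
\end{cor}

\section{Slices of Self-Similar Fractals}\label{sec:fractal}

\subsection{Extracting a Cantor Set}

It is easy to find an affine copy of some $C_\lambda$ inside a self-similar fractal. The work is in cutting it out exactly, with finitely many conditions.

\begin{thm}\label{thm:fractal}
Let $E\subset\C$ be a self-similar fractal. There are $\lambda\in\C$ with $0<|\lambda|<1/3$ and finitely many affine maps $g:\C\to\C$ such that
\[
(1-\lambda)C_\lambda=\bigcap_gg^{-1}(E).
\]
Therefore, there is a constant $c_E$ such that $\rk(K\,|\,E)\le c_En$ for every $n\ge1$ and every nonempty compact $K\subset\R^n$.
\end{thm}

\begin{proof}
The second statement follows from the first by Theorem~\ref{thm:cantor} and \eqref{eq:chain}. For a word $w=i_1\cdots i_k$, let $f_w=f_{i_1}\circ\cdots\circ f_{i_k}$, with linear part $\Lambda_w$ and ratio $r_w$. Let $r$ be the least ratio of the $f_i$.

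\emph{Holes.} Choose $U$ in the open set condition so that it contains a point $z_0\in E$, and let $H=U\setminus E$. We have $E\subset\overline U$, and the open set $f_i(U)$ misses $f_j(\overline U)$ for $j\ne i$. Hence $f_i(U)\cap E=f_i(U\cap E)$. So the open set $H$ satisfies
\begin{equation}\label{eq:holes}
f_w(H)\subset H\quad\text{for all words }w.
\end{equation}
In Lemma~\ref{lem:sum}, we show that $E$ contains no sum $E_1+E_2$ of two sets similar to $E$. Thus any such sum that lies in $U$ meets $H$. We use this in two ways.
\begin{enumerate}[(A)]
\item For each $x\in\C\setminus\{0,1\}$, there are $z,z'\in E$ with $(1-x)z+xz'\in H$. Indeed, $(1-x)E'+xE'\subset U$ for a small enough piece $E'=f_w(E)$ containing $z_0$.
\item There is $\kappa>0$ with the following property. For every real linear similarity $\Theta$ of ratio in $(0,\kappa]$ and every $z\in E$, there are $z',z''\in E$ with $z''+\Theta(z'-z)\in H$. Indeed, fix a piece $E'\subset U$ and take $\kappa$ so small that $E'+\Theta(E-z)\subset U$ for all such $\Theta$ and $z$.
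\end{enumerate}

\emph{Words with a common linear part.} Call $w$ \emph{central} if $\Lambda_w$ is multiplication by a complex number and commutes with every $\Lambda_i$. Every word is a prefix of a central word. If all $f_i$ preserve orientation, all words are central. Otherwise, extend the word to an orientation-reversing word $w$; then $\Lambda_{ww}$ is a positive scalar.

An \emph{$\eps$-family} is a finite set of central words $\tau$ with a common linear part, such that each $f_\tau(E)$ has diameter at most $\eps$, and the closed $\eps$-ball about any point of $E$ contains one of the $f_\tau(E)$. Such families exist with arbitrarily small linear part. To make one, extend all words of a large fixed length to central words $c_1,\dots,c_s$, and take the $s$ words $c_i\cdots c_sc_1\cdots c_{i-1}$.

The pairs $(\Theta,z)$ in (B) with ratio in $[r\kappa,\kappa]$ form a compact set, and $H$ is open. So there is $\eps>0$ such that, for each of these pairs, $z'$ and $z''$ can be chosen so that the conclusion of (B) survives moving each of $z,z',z''$ by at most $\eps$. Take an $\eps$-family $\A$ with linear part $\mu$ so small that
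\[
M=\kappa/|\mu|\ge2 .
\]
Likewise, there is a positive $\eps'\le\frac14\diam E$ such that, whenever $\kappa|\mu|\le\dist(x,\{0,1\})\le M$, the points in (A) can be chosen so that the conclusion survives moving them by at most $\eps'$. Take an $\eps'$-family $\A'$ with linear part $\mu'$ so small that $\lambda=\mu^2\mu'$ satisfies $|\lambda|<1/3$.

\emph{The maps.} Let $\W$ be the finite set of words whose linear part is multiplication by $\lambda$. For $u\in\W$, let $z_u\in f_u(E)$ be the fixed point of $f_u$. For $u,v\in\W$, define
\[
g_{uv}(x)=(1-x)z_u+xz_v .
\]
The set $D=(1-\lambda)C_\lambda$ is the attractor of $h_0(x)=\lambda x$ and $h_1(x)=1+\lambda(x-1)$, and
\begin{equation}\label{eq:conj}
g_{uv}\circ h_0=f_u\circ g_{uv},\qquad g_{uv}\circ h_1=f_v\circ g_{uv}.
\end{equation}
Thus $g_{uv}(D)$ is the attractor of $f_u$ and $f_v$, which lies in $E$. For the converse, we claim that
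\begin{equation}\label{eq:claim}
M|\lambda|\le\dist(x,\{0,1\})\le M\ \Longrightarrow\ g_{uv}(x)\in H\text{ for some }u,v\in\W .
\end{equation}

Fix $\tau_0\in\A$ and $\tau'\in\A'$. If $\dist(x,\{0,1\})\ge\kappa|\mu|$, use (A) with words $u,v$ that consist of a member of $\A'$ followed by $\tau_0\tau_0$. The fixed points of these words are $\eps'$-dense in $E$, so the claim holds.

Otherwise, since $g_{uv}(1-x)=g_{vu}(x)$, we may assume that
\[
\kappa|\mu\mu'|=M|\lambda|\le|x|\le\kappa|\mu| .
\]
Write $\tau'=w_1w_2$, where $w_1$ is the longest prefix such that $w=\tau_0w_1$ satisfies $\kappa r_w\ge|x|$. Then the similarity $\Theta(\zeta)=\Lambda_w^{-1}(x\zeta)$ has ratio in $[r\kappa,\kappa]$. Take $z\in f_{\tau_0}(E)$, and let $z',z''$ be the points chosen for $(\Theta,z)$. Choose $\tau_1,\tau_2\in\A$ such that $f_{\tau_1}(E)$ and $f_{\tau_2}(E)$ lie in the $\eps$-balls about $z'$ and $z''$, respectively. Put
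\[
u=w\,\tau_2\,w_2,\qquad v=\tau_1\tau_1\tau' .
\]
Both are in $\W$, because $\tau_2$ is central. The points $z_u$, $z_v$, and $f_w^{-1}(z_u)$ are within $\eps$ of $z$, $z'$, and $z''$, respectively. Therefore
\[
f_w^{-1}(g_{uv}(x))=f_w^{-1}(z_u)+\Theta(z_v-z_u)\in H,
\]
and \eqref{eq:claim} follows from \eqref{eq:holes}.

\emph{Descent.} Let $Q$ be the set of $x$ such that $\dist(x,\{0,1\})\le M$ and $g_{uv}(x)\notin H$ for all $u,v\in\W$. By \eqref{eq:claim}, each $x\in Q$ is within $M|\lambda|$ of some $j\in\{0,1\}$. Then $x=h_j(x')$ with $|x'-j|\le M$, and $x'\in Q$ by \eqref{eq:holes} and \eqref{eq:conj}. So the bounded set $Q$ is contained in $h_0(Q)\cup h_1(Q)$. Iterating gives $Q\subset D$.

Finally, suppose $g_{uv}(x)\in E$ for all $u,v\in\W$. Some pair satisfies $|z_u-z_v|\ge\frac12\diam E$, so $|x|\le2\le M$. Thus $x\in Q\subset D$.
\end{proof}

The lemma uses two published results. Write $qA=A+\cdots+A$, with $q$ summands. Pl\"unnecke's inequality \cite{Pet} states that, for nonempty finite subsets of an abelian group, $|A+B|\le\gamma|A|$ implies $|qB|\le\gamma^q|A|$. Feng and Wu \cite[Corollary 1.3]{FW} proved that, if a self-similar set $A\subset\R^d$ lies in no hyperplane, then $qA$ has interior for some $q$.

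\begin{lem}\label{lem:sum}
A self-similar fractal $E$ contains no set $E_1+E_2$ with $E_1$ and $E_2$ similar to $E$.
\end{lem}

\begin{proof}
For a bounded $A\subset\R^2$, let $A_\delta=\{\lfloor x/\delta\rfloor\mid x\in A\}\subset\Z^2$, rounding each coordinate down. If $E_1+E_2\subset E$, then
\[
|(E_1)_\delta+(E_2)_\delta|\le4|E_\delta|\le\gamma|(E_1)_\delta|,
\]
where $\gamma$ does not depend on $\delta$, since $E$ is similar to $E_1$. By Pl\"unnecke's inequality,
\[
|(qE_2)_\delta|\le q^2\,|q((E_2)_\delta)|\le q^2\gamma^q|(E_1)_\delta| .
\]
Let $d$ be the dimension of the affine hull of $E$. By the theorem of Feng and Wu, applied in the affine hull of $E_2$, we can fix $q$ so that $qE_2$ contains a $d$-dimensional ball. The left side is then at least a constant times $\delta^{-d}$. So $E_1$, and hence $E$, has box dimension $d$. This is a contradiction.
\end{proof}

The linear order in Theorem~\ref{thm:fractal} is optimal. The set $E^k$ has box dimension $k\dim E$, so $\rk([0,1]^n\,|\,E)\ge n/\dim E$.

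\subsection{A Fractal that Needs Complements}

The next set has Hausdorff dimension one and topological dimension zero, so the theorem of \cite{FHW} applies to it. Without complements, it does not even yield the middle-thirds Cantor set.

\begin{prop}\label{prop:fat}
There is a compact nowhere dense $E\subset\R$ of positive measure with the following property. Any subset of $\R$ obtained from $E$ and intervals by finitely many unions, intersections, products, affine images, and affine preimages has positive measure or Hausdorff dimension zero.
\end{prop}

\begin{proof}
Let $E_n$ be $[0,1]$ with the open interval of length $4^{-m}$ about the $m$th rational removed, for $m=1,\dots,n$. Let $E=\bigcap_nE_n$. Then $E$ is nowhere dense and has measure at least $2/3$. The set $E_n$ has at most $2n+2$ boundary points, and $E_n\setminus E$ has measure less than $4^{-n}$.

Each set in question is a finite union of sets $A=\ell(L\cap\Pi_1\times\cdots\times\Pi_k)$, where $L$ is an affine subspace, $\ell$ is an affine function, and each $\Pi_i$ is $E$ or an interval, possibly unbounded. It suffices to treat one such $A$. Let $\Pi_i^n=E_n$ if $\Pi_i=E$, and $\Pi_i^n=\Pi_i$ otherwise.

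Call $J\subset\{1,\dots,k\}$ \emph{determining} if, on $L$, the value $\ell(z)$ is an affine function of $(z_i)_{i\in J}$. For each other $J$, fix a vector $v^J$ parallel to $L$ along which $\ell$ is not constant, with $v_i^J=0$ for $i\in J$ and all $|v_i^J|\le1$. Choose $\kappa>0$ larger than each of the sums $\sum_{i:\,v_i^J\ne0}1/|v_i^J|$.

For $z\in L\cap\prod_i\Pi_i$ and $n\ge1$, let $J$ be the set of $i$ such that $z_i$ is within $\kappa4^{-n}$ of the boundary of $\Pi_i^n$. Suppose $J$ is not determining. Then $z+tv^J\in L\cap\prod_i\Pi_i^n$ for $0\le t\le\kappa4^{-n}$. The values of $t$ in this range for which the point is outside $\prod_i\Pi_i$ have measure less than $\kappa4^{-n}$. Hence $A$ has positive measure.

Otherwise, $J$ is determining for all $z$ and $n$. Then, for each $n$, the set $A$ is covered by $O(n^k)$ intervals of length $O(4^{-n})$, so it has dimension zero.
\end{proof}

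\section{Relation to Structural Information}\label{sec:info}

\subsection{The Collapse}

\begin{thm}\label{thm:collapse}
For any self-similar fractal $E\subset X$, there exists a constant $c'_E$ such that
\[
I(A\,|\,\M)\le I(E\,|\,\M)+c'_E,\qquad \Ic(A\,|\,\M)\le\Ic(E\,|\,\M)+c'_E
\]
for any set of maps $\M\supset\ME$ and any $F_\sigma$ set $A\subset X$.
\end{thm}

\begin{proof}
Write $A=\bigcup_nA_n$ with $A_n$ compact. Choose distinct $t_n>0$ tending to $0$ so fast that
\[
K=\{0\}\cup\bigcup_n\{(t_nx,t_n)\mid x\in A_n\}\subset\R^3
\]
is compact. Then $x\in A$ if and only if there are $t,t'\in\R$ with $tt'=1$ and $(tx,t)\in K$. By Theorem~\ref{thm:fractal}, membership in $K$ is expressed by $k\le3c_E$ unknowns in $E$ and at most $2k+3$ linear equations.

By Lemma~\ref{lem:system} below, a diagram generated by $\ME$, of size bounded in terms of $c_E$, therefore produces $A$ from $E$. Attach it to a smallest diagram representing $E$. No new arrow enters an old node, so each old cross section extends uniquely, and every new cross section arises in this way. The enlarged diagram represents $A$.
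\end{proof}

A \emph{system} is a finite list of polynomial equations in real unknowns $x_1,\dots,x_m$, together with conditions $(x_i,x_j)\in B$, where $B$ is a variable subset of $X$. It defines a map $\psi:\2^X\to\2^X$ that sends $B$ to the set of pairs $(x_1,x_2)$ that extend to a solution.

\begin{lem}\label{lem:system}
For each system, there is an acyclic diagram generated by $\ME$ whose only nodes without incoming arrows are $\1$ and a node $S=X$, and which has a node $S'=X$ with $s(S')=\psi(s(S))$ in every cross section. Its size is bounded in terms of the numbers of unknowns, equations, and conditions and the degrees, independently of the coefficients.
\end{lem}

\begin{proof}
By adding unknowns, reduce the equations to the forms $a+b=c$, $ab=c$, and $a=\text{constant}$. With further unknowns $p,q\in X$, we have
\begin{align*}
a+b=c&\iff\exists p,q:\ p-o=ae_1,\ \ q-p=be_1,\ \ q-o=ce_1,\\
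ab=c&\iff b(ae_1)=ce_1,\\
x\in X\text{ has coordinates }(a,b)&\iff\exists p:\ p-o=ae_1,\ \ x-p=be_2 .
\end{align*}
The right sides use only $\sub$, $\mult$, and constants. Let $W$ be the product of the ranges of all the unknowns. The system now consists of equations $f=g$ between terms $f,g:W\to Y$ and conditions $\pi_i(w)\in B$.

Make $W$ an intersection node. For each equation, add a path
\[
\1\xrightarrow{\ \omega^{-1}\ }Y\xrightarrow{\ \id\times\id\ }Y\times Y\xrightarrow{\ (f\times g)^{-1}\ }W,
\]
which delivers the set where $f=g$. For each condition, add an arrow $\pi_i^{-1}$ from $S$ to $W$. Then $s(W)$ is the solution set. Project it to the unknown point with coordinates $(x_1,x_2)$ to obtain $s(S')$. Each coefficient is a constant of size one.
\end{proof}

With complements, the collapse needs no added maps.

\begin{cor}\label{cor:compl}
There is a constant $c$ such that $\Ic(A\,|\,\ME)\le c$ for every $F_\sigma$ set $A\subset X$.
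\end{cor}

\begin{proof}
By Theorem~\ref{thm:collapse}, it suffices to represent the middle-thirds Cantor set $E$ on the first axis. Consider the equation
\begin{align*}
B={}&\{(x,0)\mid \tfrac13<x<\tfrac23\}\\
&\cup\{((x+d)/3,\ t+1)\mid (x,t)\in B,\ t\ge0,\ d(d-2)=0\}.
\end{align*}
Both parts are given by systems, since $a\ge0$ and $a>0$ say that $a=y^2$ and $ay^2=1$, respectively, have solutions. So a diagram with a union node expresses the equation. A solution has no point with $t<0$, and induction on $\lfloor t\rfloor$ shows that it is unique. It consists of the pairs $(x,t)$ with $t\in\N$ and $x$ in a gap of generation $t$. Project it to the axis, take the complement, and intersect with $[0,1]\times\{0\}$. The result is $E$.
\end{proof}

\subsection{Sets of Finite Information}\label{sec:finite}

We now show that the class of $F_\sigma$ sets in the bound for $I$ cannot be enlarged, and that free constants alone do not cause the collapse. By a Euclidean space, we mean here a finite product of $\1$, $\R$, $V$, and $X$.

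\begin{thm}\label{thm:finite}
Let $A\subset X$.
\begin{enumerate}[a)]
\item If $\M$ consists of continuous maps between Euclidean spaces and $I(A\,|\,\M)<\infty$, then $A$ is $F_\sigma$.
\item If $I(A\,|\,\ME)<\infty$, then $A$ is a countable union of semialgebraic sets. In particular, $I(\triangle\,|\,\ME)=\infty$.
\item Suppose $A$ consists of $m$ points whose $2m$ coordinates are algebraically independent. Then any diagram generated by $\ME$ that represents $A$, and has no arrow into the distinguished node $\1$, has size at least $m$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a diagram representing $A$. For an assignment $s$ of subsets to its nodes, let $\Phi(s)$ assign to each node the union or intersection of the sets delivered by its incoming arrows. At a node with no incoming arrows, let $\Phi(s)$ agree with $s$. The operator $\Phi$ is monotone and commutes with increasing unions. Cross sections are its fixed points with $s(\1)=\1$.

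Take a cross section $s$. Each element of $s$ belongs to $\Phi(s')$ for some finite part $s'$ of $s$. Start with $0\in\1$, and repeatedly add such a finite part for each element obtained. This gives an assignment $s_0$ of countable sets with $s_0(\1)=\1$ and $s_0\subset\Phi(s_0)$. Then $\bigcup_n\Phi^n(s_0)$ is a cross section, so it has the value $A$ at the representing node.

Consequently, $A$ belongs to any class $\F$ that contains the sets in $s_0$ and is closed under countable unions, finite intersections, and the arrows of the diagram. We need to check this only on Euclidean spaces. Indeed, if a node has other factors, terms can only copy, permute, and drop those coordinates. On such a node, use countable unions of products $B\times B'$, with $B\in\F$ in the Euclidean factors and $B'$ arbitrary in the others.

For a), let $\F$ be the class of $F_\sigma$ sets. In Euclidean spaces these are the $\sigma$-compact sets, so continuous images and preimages preserve the class.

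For b), let $\F$ be the class of countable unions of semialgebraic sets, and use the Tarski--Seidenberg theorem. A nonempty set in this class has integer Hausdorff dimension, whereas $\triangle$ has dimension $\log_23$.

For c), we can take $s_0$ to be empty except at $\1$. A diagram of size $k$ is written with at most $k$ constants. Their coordinates generate a field $F$ of transcendence degree at most $2k$. Let $\F$ be the class of countable unions of semialgebraic sets defined over $F$. The points of a finite set in this class have coordinates algebraic over $F$. Thus $2m\le2k$.
\end{proof}

\begin{cor}\label{cor:dich}
Let $\M\supset\ME$ consist of continuous maps between Euclidean spaces. Exactly one of the following holds:
\begin{enumerate}[i)]
\item $I(E\,|\,\M)=\infty$ for every self-similar fractal $E$;
\item $I(\,\cdot\,|\,\M)$ is bounded on the $F_\sigma$ subsets of $X$ and infinite on all other subsets.
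\end{enumerate}
The first holds for $\ME$. The second holds once the single map $x\mapsto\dist(x,\triangle)$ is added.
\end{cor}

\begin{proof}
The alternative follows from Theorems~\ref{thm:collapse} and \ref{thm:finite}a). For $\ME$, Theorem~\ref{thm:finite}b) rules out ii). With the distance map, $\triangle$ is the preimage of the constant $0$ and has information at most $2$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

Where has the information gone? It is in the coefficients of the map $\ell$ and in the constants that list the windows. Constants are free in $\ME$ on the premise that a diagram treats a point as a featureless position. Theorem~\ref{thm:finite}c) supports this premise for the diagrams it covers: a bounded number of constants cannot produce many generic points. A self-similar fractal destroys it. Linear equations with unknowns in the fractal can unpack an arbitrary compact set from the digits of a bounded number of coefficients. The diagram that does so uses no recursion, no complement, and no arrow into $\1$, so forbidding these does not help.

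The hypotheses on $E$ cannot simply be dropped. A square is self-similar and satisfies the open set condition, but affine images of slices of its powers are convex. Proposition~\ref{prop:fat} shows that a gap between the Hausdorff and topological dimensions is not enough either. We do not know whether the open set condition is needed, whether Theorem~\ref{thm:fractal} extends to self-similar sets with arbitrary rotations in higher dimensions, or whether its bound on the rank holds for the Mandelbrot set. We have not tried to minimize the exponent $204$.

\vspace{2ex}
\noindent{\bf Conclusion}

\noindent We proved that every nonempty compact subset of $\R^n$ is an affine image of a slice of a power of any planar self-similar set that satisfies the open set condition and has smaller dimension than its affine hull. It follows that, relative to structure maps that include $\ME$, if the Sierpinski triangle is a pattern, then so is every infinite closed set and every sufficiently large finite set. A measure of structural information that is to separate such fractals from noise must therefore give up part of $\ME$, for instance by charging for its constants.

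\end{document}
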